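# Limits of Fixed-Support Perturbation Theory for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck begins to extract information at a critical trade-off parameter $\beta_c$. Ngampruetikorn and Schwab showed that second-order expansions with a fixed representation support generally miss this onset. We determine how much of the defect higher orders can repair. Fix any finite source whose rarest symbol has probability $1/k$, and take the worst case over finite targets. As $j\to\infty$, the Taylor coefficients of the loss through order $j$ determine $1-\beta_c^{-1}$ up to a factor $(1+o(1))\max\{1,\ln k/(2\ln j)\}$ and no better, uniformly in the source. For every $j\ge2$, they determine $\beta_c$ itself up to a factor $1+\Theta(t/\ln(2+t))$, where $t=k/(j-1)^2$. For large $t$ this factor is $t/(\ln t+O(1))$. Order $\Theta(\sqrt k)$ is therefore necessary and sufficient to guarantee $\beta_c$ within a factor of two. The lower bounds come from explicit pairs of distributions with identical coefficients, so they apply to every resummation. The upper bounds come from explicit resummations, which we do not claim are computationally efficient.

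## 1 Information Bottleneck

A learner has to decide what to forget. The decision is hardest when the useful part of the data is rare: an uncommon symptom barely affects the overall statistics of a set of medical records, yet it may settle a diagnosis. An approximation built on small, typical fluctuations can overlook such a feature.

The information bottleneck (IB) makes this difficulty precise [1]. An encoder $q(z|x)$ maps a source $X$ to a representation $Z$ without access to the target $Y$. It is scored by the loss

$$L[q]=I(Z;X)-\beta I(Z;Y),\tag{1}$$

where $\beta>0$ sets the value of prediction relative to compression. Exact minimizers are seldom available, so a common strategy is to expand Eq (1) around an encoder that ignores its input [2–5]. We ask what such an expansion can reveal when it is carried to arbitrary order.

Throughout, alphabets are finite, logarithms are natural and implied constants are absolute. The source distribution $p$ is strictly positive on at least two symbols, and we write

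$$k=1/\min_x p(x)\ge2 .$$

For a uniform source, $k$ is the alphabet size.

## 2 Learning Onset

Uninformative encoders have zero loss. They remain optimal up to a critical value $\beta_c$, beyond which the minimum loss is negative. Since $I(Z;X)=I(Z;Y)+I(Z;X|Y)$, this onset has two complementary descriptions,

$$\eta\equiv\beta_c^{-1}=\sup_q\frac{I(Z;Y)}{I(Z;X)},\qquad \gamma\equiv1-\beta_c^{-1}=\inf_q\frac{I(Z;X|Y)}{I(Z;X)},\tag{2}$$

where $q$ ranges over encoders with $I(Z;X)>0$. Thus $\eta$ is the largest relevant fraction of the encoded information and $\gamma$ is the smallest irrelevant fraction. Relative accuracy in $\eta$ matters for weakly dependent data. Relative accuracy in $\gamma$ matters near the deterministic limit, where $\gamma\sim\beta_c-1$.

### 2.1 Strong data processing inequality

Let $\pi_y=p(\cdot|y)$ be the posterior of the source, and let $\phi(h)=h\ln h-h+1$. For a distribution $\pi$ and a function $g\ge0$, define

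$$\langle g\rangle_\pi=\sum_x\pi(x)g(x),\qquad \operatorname{Ent}_\pi(g)=\langle g\ln g\rangle_\pi-\langle g\rangle_\pi\ln\langle g\rangle_\pi .$$

We use the known fact that $\eta$ equals the contraction coefficient of the Kullback–Leibler (KL) divergence [6, 2]. Writing $g=r/p$ for an input distribution $r$, this reads

$$\eta=\sup\left\{\frac{\mathbb E\,\phi(\langle g\rangle_{\pi_Y})}{\operatorname{Ent}_p(g)}:\ g\ge0,\ \langle g\rangle_p=1,\ g\not\equiv1\right\}.\tag{3}$$

Every such $g$ takes values in $[0,k]$. So does each function $g_z=q(z|\cdot)/q(z)$ associated with an encoder, and

$$I(Z;X)=\sum_zq(z)\operatorname{Ent}_p(g_z),\qquad I(Z;X|Y)=\sum_zq(z)\,\mathbb E\operatorname{Ent}_{\pi_Y}(g_z).\tag{4}$$

### 2.2 Expansions on a fixed support

Ngampruetikorn and Schwab [2] recover Eq (3) by letting a new representation symbol appear at the onset. They show that a second-order expansion confined to the existing symbols yields the $\chi^2$ contraction coefficient instead. This leaves open how well a fixed-support theory can do with more derivatives.

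Call two joint distributions $P,P'$ with source marginal $p$ **equivalent to order $j$** if their losses have the same Taylor polynomial of degree $j$ at every uninformative encoder $q(z|x)=q_0(z)>0$. We require this for every representation alphabet and every $\beta$. No fixed-support theory of order $j$ can distinguish such a pair, however it processes the coefficients. Equivalence holds exactly when (see Appendix A)

$$\mathbb E_P\,Q(\pi_Y)=\mathbb E_{P'}\,Q(\pi'_Y)\quad\text{for every polynomial $Q$ of degree at most $j$}.\tag{5}$$

Let $G_j(p)$ and $S_j(p)$ be the smallest constants such that

$$\gamma(P')\le G_j(p)\,\gamma(P),\qquad \eta(P')\le S_j(p)\,\eta(P)\tag{6}$$

for all equivalent pairs with finite targets. Both constants are at least one and are nonincreasing in $j$. They measure the uncertainty that remains at order $j$.

**Theorem 1.** *As $j\to\infty$, uniformly over all finite sources,*

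$$G_j(p)=\Big(1+O\big((\ln j)^{-1/3}\big)\Big)\Lambda,\qquad \Lambda\equiv\max\Big\{1,\frac{\ln k}{2\ln j}\Big\}.\tag{7}$$

**Theorem 2.** *For every finite source and every $j\ge2$, with $t=k/(j-1)^2$,*

$$S_j(p)=1+\Theta\Big(\frac{t}{\ln(2+t)}\Big).\tag{8}$$

*Moreover, $S_j(p)=t/(\ln t+O(1))$ as $t\to\infty$, uniformly in $j$ and $p$.*

In particular, for $0<\delta\le1$, the order needed to guarantee $\beta_c$ within a factor $1+\delta$ is $\Theta(\sqrt{k/\delta})$. We prove the upper bounds in Sec 3 and the lower bounds in Sec 4.

## 3 Resummed Perturbation Theory

By Eq (5), it suffices to approximate the information terms by polynomials in the posterior. The approximations must have small *relative* error, because the onset is a ratio of two quantities that can both be tiny.

Put $n=j-1$, so that $t=k/n^2$. We use three elementary tools. The first is a pair of integral representations, valid for $h\ge0$:

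$$h\ln h=\int_0^\infty\Big(\frac h{1+s}-1+\frac s{h+s}\Big)ds,\qquad \phi(h)=(h-1)^2\psi(h),\quad \psi(h)\equiv\int_0^\infty\frac{s\,ds}{(1+s)^2(h+s)}.\tag{9}$$

The second involves the Chebyshev polynomial $T_n$. For $H,s>0$, the function

$$J_{H,s}(h)=\frac1{h+s}\left(1-\frac{T_n(1-2h/H)}{T_n(1+2s/H)}\right)\tag{10}$$

is a polynomial of degree $n-1$ in $h$. On $[0,H]$ it approximates $1/(h+s)$ with relative error at most $1/T_n(1+2s/H)\le1/(1+2n^2s/H)$.

The third is that reweighting a probability density by a nondecreasing function cannot lower the mean of another nondecreasing function. Applying the weight $s/(h+s)$ to the density $(1+s)^{-2}$ gives

$$\int_0^\infty\frac{f(s)\,s\,ds}{(1+s)^2(h+s)}\ \ge\ \psi(h)\int_0^\infty\frac{f(s)\,ds}{(1+s)^2}\tag{11}$$

for bounded nondecreasing $f$. The inequality reverses for nonincreasing $f$.

### 3.1 Relevant information

Define a polynomial of degree at most $j$ by

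$$Q(h)=(h-1)^2\int_0^\infty\frac{s}{(1+s)^2}\,J_{k,s}(h)\,ds .$$

Equations (10) & (11) show that on $[0,k]$,

$$|Q(h)-\phi(h)|\le A\,\phi(h),\qquad A\equiv\int_0^\infty\frac{ds}{(1+s)^2\,T_n(1+2s/k)}<1.\tag{12}$$

Replacing $\phi$ by $Q$ in Eq (3) therefore gives an estimate between $(1-A)\eta$ and $(1+A)\eta$. By Eq (5), equivalent distributions have the same estimate. Hence $S_j\le(1+A)/(1-A)$.

The bound $T_n(1+2s/k)\ge1+2s/t$ implies $1-A\ge\psi(t/2)$, so

$$S_j\le 2/\psi(t/2).\tag{13}$$

This is $O(t/\ln(2+t))$ for $t\ge1/2$. Since $\psi(h)\ge(\ln h-1)/h$ for $h\ge e$, it is at most $t/(\ln t-2)$ for large $t$.

When $t\le1/2$ we have $n\ge2$. The Taylor coefficients of $T_n$ at $1$ are nonnegative and $T_n''(1)=n^2(n^2-1)/3$. It follows that

$$T_n(1+2s/k)\ge1+\frac{2s}t+\frac{s^2}{2t^2}\ge\Big(1+\frac s{\sqrt2\,t}\Big)^2 .$$

Thus $A\le\sqrt2\,t$ and $S_j\le1+10t$. This proves the upper bounds in Theorem 2.

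### 3.2 Irrelevant information

The preceding estimate does not control the relative error in $\gamma$, which can be arbitrarily small. For that we approximate $\operatorname{Ent}_\pi(g)$ by a polynomial in the whole vector $\pi$, with relative error controlled throughout the simplex.

Let $g>0$ and $h=\langle g\rangle_\pi$. For a pair of symbols $x,x'$, write $a$ and $b$ for the smaller and larger of $g(x),g(x')$. Equation (9) gives

$$\operatorname{Ent}_\pi(g)=\int_0^\infty s\Big(\Big\langle\frac1{g+s}\Big\rangle_\pi-\frac1{h+s}\Big)ds .$$

Symmetrizing the double sum $\langle(g+s)^{-1}\rangle_\pi\langle g+s\rangle_\pi-1$, we obtain

$$\operatorname{Ent}_\pi(g)=\sum_{x,x'}\pi(x)\pi(x')K(a,b;h),\qquad K(a,b;h)\equiv\frac{(b-a)^2}2\int_0^\infty\frac{s\,ds}{(a+s)(b+s)(h+s)}.\tag{14}$$

All terms are nonnegative, so we may approximate each one on its own scale $b$. We do this by capping the large values of $g$ that enter $h$ and then shifting $h$ away from zero.

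Set

$$\ell=(\ln j)^{2/3},\qquad B=e^\ell,\qquad \tau=B^2/n^2,\qquad R=\max\{kB+1,\,1/\tau\}.$$

Take $j$ large enough that $\ell\ge16$ and $2\tau<1$. Assume for now that $\max g\le R\min g$.

**Capping.** Let $h_b=\langle\min(g,Bb)\rangle_\pi$. This quantity is linear in $\pi$, lies in $[0,Bb]$ and is at most $h$. Replacing $h$ by $h_b$ can increase an individual term of Eq (14) greatly, but it changes the sum very little. We show in Appendix B that, for every $\pi$ and every $g>0$,

$$\sum_{x,x'}\pi(x)\pi(x')K(a,b;h_b)\le\big(1+5\ell^{-1/2}\big)\operatorname{Ent}_\pi(g).\tag{15}$$

**Shifting.** The ratio $K(a,b;h+\tau b)/K(a,b;h)$ is the mean of the increasing function $(h+s)/(h+\tau b+s)$ under a density proportional to

$$\frac s{a+s}\cdot\frac1{(b+s)(h+s)} .$$

Removing the increasing weight $s/(a+s)$ can only lower this mean. The ratio is therefore at least $F(h/b+\tau)/F(h/b)$, where

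$$F(u)=\int_0^\infty\frac{ds}{(1+s)(u+s)}=\frac{\ln(1/u)}{1-u}.$$

As an integral of log-convex functions, $F$ is log-convex. Hence $F(u+\tau)/F(u)$ is nondecreasing in $u$. Using $h/b\ge1/R$ and $1/R\le\tau$, we find

$$K(a,b;h_b+\tau b)\ge K(a,b;h+\tau b)\ge\alpha\,K(a,b;h),\qquad \alpha\equiv\frac{\ln(1/(2\tau))}{\ln R}.\tag{16}$$

**The polynomial.** Define

$$\mathcal Q_g(\pi)=\sum_{x,x'}\pi(x)\pi(x')\frac{(b-a)^2}2\int_0^\infty\frac{s\,J_{Bb,\,\tau b+s}(h_b)}{(a+s)(b+s)}\,ds .$$

Its degree in $\pi$ is at most $2+(n-1)=j$. By Eq (10), the factor multiplying $\pi(x)\pi(x')$ approximates $K(a,b;h_b+\tau b)$ with relative error at most $1/(1+2n^2\tau/B)\le1/B$. Since $K$ decreases in its last argument, Eqs (15) & (16) give

$$(1-B^{-1})\,\alpha\operatorname{Ent}_\pi(g)\ \le\ \mathcal Q_g(\pi)\ \le\ (1+B^{-1})(1+5\ell^{-1/2})\operatorname{Ent}_\pi(g).\tag{17}$$

Our parameters satisfy $\ln R\le\max\{\ln k,2\ln j\}+\ell+1$ and $\ln(1/(2\tau))=2\ln j-O(\ell)$. With $\epsilon_j=(\ln j)^{-1/3}$, this means $1/\alpha\le(1+O(\epsilon_j))\Lambda$. Averaging Eq (17) under two equivalent distributions and using Eq (5) yields

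$$\mathbb E_{P'}\operatorname{Ent}_{\pi'_Y}(g)\le(1+O(\epsilon_j))\,\Lambda\ \mathbb E_P\operatorname{Ent}_{\pi_Y}(g).\tag{18}$$

**Arbitrary encoders.** It remains to remove the restriction on the range of $g$. Let $c=1/B$. If $g\ge0$ and $\langle g\rangle_p=1$, then $g+c$ takes values in $[c,k+c]$ and so meets the restriction. Equation (14) shows that $\operatorname{Ent}_\pi(g+c)\le\operatorname{Ent}_\pi(g)$ for every $\pi$. In the other direction, a change of variables in Eq (9) gives

$$\operatorname{Ent}_p(g+c)=\Big\langle(g-1)^2\int_c^\infty\frac{(s-c)\,ds}{(1+s)^2(g+s)}\Big\rangle_p\ge\big(1-c\ln(1+1/c)\big)\operatorname{Ent}_p(g).$$

The inequality is Eq (11) with $f(s)=\max\{0,1-c/s\}$.

Given any encoder $q$, let $\tilde Z$ be the output of

$$\tilde q(z|x)=\frac{q(z|x)+c\,q(z)}{1+c}.$$

Applying these bounds and Eq (18) to each $g_z+c$ in Eq (4), we obtain

$$I(\tilde Z;X)\ge(1-O(\epsilon_j))\,I(Z;X),\qquad I_{P'}(\tilde Z;X|Y)\le(1+O(\epsilon_j))\,\Lambda\,I_P(Z;X|Y).\tag{19}$$

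Dividing and taking the infimum in Eq (2) proves the upper bound in Theorem 1. Note that Eq (19) holds for encoders of any rate, including those far from the onset.

## 4 Indistinguishable Distributions

We now construct equivalent pairs that match these bounds. In each pair, the target depends only on whether the source equals its rarest symbol $x_*$.

Let $\mu$ be a finitely supported distribution on $[0,k]$ with mean one. Define $P_\mu$ by drawing $Y\sim\mu$ and setting

$$\pi_y(x_*)=\frac yk,\qquad \pi_y(x)=p(x)\,\frac{1-y/k}{1-1/k}\quad(x\ne x_*).$$

The source marginal is $p$. The posterior is affine in $y$, so laws $\mu$ with the same first $j$ moments give equivalent distributions. With $D(\mu)=\int\phi\,d\mu=\int y\ln y\,d\mu$, we have (see Appendix C)

$$\frac{D(\mu)}{\ln k}\le\eta(P_\mu)\le\frac{D(\mu)}{\ln k-1+1/k}.\tag{20}$$

The lower bound in Eq (20) is an equality whenever $\mu(\{0\})\ge\frac34D(\mu)$.

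To match moments, we take the nodes

$$h_i=k\sin^2\frac{\pi i}{2n}\quad(0\le i\le n),\qquad\text{which satisfy}\quad ti^2\le h_i\le3ti^2 .$$

Let $c_0=c_n=1$, and $c_i=2$ otherwise. Then

$$\sum_{i=0}^n(-1)^ic_i\,V(h_i)=0\quad\text{for every polynomial $V$ of degree less than $n$}.\tag{21}$$

Indeed, $V(h_i)$ is a combination of $\cos(\pi di/n)$ with $0\le d<n$, and each of these is orthogonal to $(-1)^i$ over $2n$ consecutive integers.

Now add two nodes $0<u<v\le t/2$. Define a signed measure $\rho$ by

$$\int f\,d\rho=uv\sum_{i=0}^n(-1)^ic_i\,f[h_i,u,v],$$

where $f[\cdot,\cdot,\cdot]$ is the second divided difference. Taking this difference lowers the degree of a polynomial by two. By Eq (21), $\rho$ therefore annihilates every polynomial of degree at most $n+1=j$. Its weights satisfy

$$\rho(0)=1,\qquad \rho(h_i)=\frac{(-1)^ic_i\,uv}{(h_i-u)(h_i-v)},\qquad |\rho(h_i)|\le\frac{8uv}{h_i^2}\ \ (i\ge1),\qquad \sum_{i\ge1}h_i|\rho(h_i)|\le\frac{14uv}t.\tag{22}$$

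Put $e_0=\sum_{i\ge1}\rho(h_i)$ and $e_1=\sum_{i\ge1}h_i\rho(h_i)$. Because $\rho$ has zero mass and zero first moment,

$$\rho(v)=\frac{u(1+e_0)-e_1}{v-u},\qquad \rho(u)=-1-e_0-\rho(v).\tag{23}$$

The positive and negative parts $\rho_\pm$ have equal moments through order $j$. We denote their common mass by $m_0$ and their common first moment by $m_1$. Three choices of $(u,v)$ give all our lower bounds.

**Strong dependence.** Let $\omega\ge60$ and suppose that $t\ge2\omega$. Choose $u=1$ and $v=t/\omega$. Equation (22) gives $|e_0|,|e_1|\le14/\omega$, so $\rho(v)>0$ and $\rho(1)\le-1/2$.

Thus $\rho_+$ is supported on $\{0\}\cup[v,k]$, while $\rho_-$ is supported on $1$ and the nodes $h_i$ with odd $i$. In particular, $m_1\ge m_0\ge1/2$. The measures

$$\mu_\pm=\rho_\pm/m_1+(1-m_0/m_1)\,\delta_0$$

are then probability distributions with mean one and the same first $j$ moments.

The probability measure $y\,d\mu_+$ is supported on $[v,k]$, so $D(\mu_+)\ge\ln v$. Equation (22) gives $D(\mu_-)\le(28/\omega)\ln k$. Since $k\ge120$, Eq (20) yields

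$$\gamma(P_{\mu_+})\le\frac{2\ln j+\ln\omega}{\ln k},\qquad \gamma(P_{\mu_-})\ge1-\frac{56}\omega.\tag{24}$$

For large $j$, take $\omega=\ln j$. If $t\ge2\omega$, Eq (24) gives

$$G_j\ge\Big(1-O\Big(\frac{\ln\ln j}{\ln j}\Big)\Big)\Lambda .$$

If $t<2\omega$, then $\Lambda\le1+\ln(2\omega)/(2\ln j)$, and the same bound follows from $G_j\ge1$. This completes the proof of Theorem 1.

**Weak dependence at low order.** For $N\ge0$ and small $\varepsilon>0$, define

$$\mu_\pm=\varepsilon(\rho_\pm+N\delta_0)+\big(1-\varepsilon(m_0+N)\big)\delta_w,\qquad w=\frac{1-\varepsilon m_1}{1-\varepsilon(m_0+N)}.$$

These distributions again have mean one and the same first $j$ moments. Since $w-1$ is at most proportional to $\varepsilon$ and $\phi$ vanishes quadratically at $1$,

$$\lim_{\varepsilon\to0}\frac{D(\mu_\pm)}\varepsilon=N+\int\phi\,d\rho_\pm.\tag{25}$$

For large $t$, take $N=0$, $u=1$ and $v=1+\xi$, and let $\xi\downarrow0$. The atom at $u$ contributes nothing to Eq (25). The contribution of the atom at $v$ tends to zero, because its weight grows at most as $1/\xi$ while $\phi(v)\le\xi^2$. Therefore

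$$\int\phi\,d\rho_+\ge\phi(0)=1,\qquad \int\phi\,d\rho_-\ \to\ \sum_{i\text{ odd}}c_i\,\psi(h_i).$$

To evaluate the sum, apply Eq (21) to $V(h)=t\,(1-T_n(1-2h/k))/(2h)$. This polynomial equals $1$ at zero, $t/h_i$ at the odd nodes and $0$ at the other nodes. Hence the numbers $w_i=tc_i/h_i\le2/i^2$ sum to one over odd $i$.

For $h>1$, Eq (9) gives $h\psi(h)\le h\ln h/(h-1)\le1+\ln h$. Consequently

$$\sum_{i\text{ odd}}c_i\,\psi(h_i)\le\frac1t\sum_{i\text{ odd}}w_i\big(1+\ln(3ti^2)\big)=\frac{\ln t+O(1)}t .$$

Using Eq (20) and $k\ge t$, we conclude that

$$S_j\ge\Big(1-\frac1{\ln t}\Big)\frac t{\ln t+O(1)}=\frac t{\ln t+O(1)}.\tag{26}$$

**Weak dependence at high order.** For $t\le1$, take $u=t/4$ and $v=t/2$. Equations (22) & (23) bound the total mass of $|\rho|$ by an absolute constant. We also have $\phi(h)=O(1+h^{5/4})$ and

$$\sum_{i\ge1}h_i^{5/4}|\rho(h_i)|\le t^2\sum_{i\ge1}(ti^2)^{-3/4}=O(1).$$

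Thus $\int\phi\,d|\rho|\le M$ for an absolute constant $M$.

Next we bound $\int\phi\,d\rho$ from below. Let $\zeta$ run over the $j+1$ nonzero nodes and put

$$\Omega_s(h)=\prod_\zeta\frac{\zeta-h}{\zeta+s}.$$

The function $(1-\Omega_s(h))/(h+s)$ is a polynomial of degree $j$, so $\rho$ annihilates it. Since $\Omega_s$ vanishes at every nonzero node, $\int(h+s)^{-1}d\rho=\Omega_s(0)/s$. Equation (9) now gives

$$\int\phi\,d\rho=\int_0^\infty\prod_\zeta\frac\zeta{\zeta+s}\,ds\ge\int_0^\infty e^{-s\sum_\zeta1/\zeta}\,ds\ge\frac t{6+\pi^2/6}\ge\frac t8 .$$

Choose $N=4M$ in Eq (25). For small $\varepsilon$, the atom at zero supplies at least three quarters of $D(\mu_-)$. The equality case of Eq (20) then applies to $\mu_-$, and

$$S_j\ge\lim_{\varepsilon\to0}\frac{D(\mu_+)}{D(\mu_-)}\ge1+\frac t{40M}.\tag{27}$$

Finally, if $t>1$ we can increase $j$ until $t\in[1/4,1]$. Monotonicity in $j$ gives $S_j\ge1+1/(160M)$, which covers the range between Eqs (26) & (27). This completes the proof of Theorem 2.

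## 5 Learning Onset for Sources with Rare Symbols

When the rarest symbol becomes very rare, we can describe all pairs of onsets that are compatible with the same expansion. Consider any sequence of sources and orders $j\ge2$ such that

$$k\to\infty,\qquad \frac{2\ln j}{\ln k}\to\theta\in[0,1].$$

*A point $(\gamma_1,\gamma_2)\in[0,1]^2$ is the limit of $(\gamma(P),\gamma(P'))$ along a sequence of equivalent pairs if and only if*

$$\gamma_1\ge\theta\gamma_2\quad\text{and}\quad\gamma_2\ge\theta\gamma_1.\tag{28}$$

For $\theta>0$, necessity follows from Theorem 1. For $\theta=0$ there is nothing to prove.

For sufficiency we use two operations on the target:

- Keeping $Y$ with probability $\lambda$, and otherwise reporting an erasure, multiplies $\eta$ by $\lambda$.
- Keeping $Y$ with probability $\lambda$, and otherwise reporting $X$ in a separate alphabet, multiplies $\gamma$ by $\lambda$.

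Both claims follow from Eq (2). Each operation mixes the law of the posterior with a law that depends only on $p$. Applying it to both members of a pair therefore preserves equivalence.

By symmetry, assume $\gamma_1\le\gamma_2$. If $\gamma_1=\gamma_2$, apply the second operation to an independent target and take $P=P'$. Otherwise $\theta<1$, and Eq (24) applies with $\omega=\ln k$. It supplies pairs with $\liminf\eta(P)\ge1-\theta$ and $\eta(P')\to0$. Since $\gamma_1/\gamma_2\ge\theta$, the first operation lets us arrange $(\gamma(P),\gamma(P'))\to(\gamma_1/\gamma_2,1)$. The second operation with $\lambda=\gamma_2$ then gives the required limit.

At any fixed order $\theta=0$, so every pair of onsets occurs in the limit. Even at order $k^{1/4}$, data with $\beta_c\to2$ can have exactly the same coefficients as data with $\beta_c\to\infty$. The second operation also shows that the factor in Theorem 1 remains sharp arbitrarily close to $\beta_c=1$.

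## 6 Comparisons to Previous Works

Fixed-support expansions have been used to study IB bifurcations [3], learnability [4] and later transitions [5]. Ref [2] identifies their second-order prediction with $\eta_{\chi^2}$, the squared maximal correlation. It also remarks that leaving the original support is essential however the perturbation theory is set up. Section 5 proves a strong form of that remark: no fixed order works for all sources. Theorem 2 marks its limit. For a given finite source, resummed fixed-support theory does converge to the true onset, and its optimal worst-case relative error decays as $k/j^2$.

The closest quantitative results we know concern order two. Makur and Zheng [7] prove linear comparisons that include $\eta_{\chi^2}\le\eta\le k\,\eta_{\chi^2}$. Log-Sobolev comparisons [8, 9] determine $\gamma$ from $1-\eta_{\chi^2}$ within a factor $O(\ln k)$. Our theorems give the optimal counterparts at higher orders. For $1\ll j\ll\sqrt k$, the factor $k$ becomes $t/\ln t$ and the factor $\ln k$ becomes $\ln k/(2\ln j)$, both with sharp leading constants. We are not aware of earlier bounds of this kind beyond order two.

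Several ingredients are borrowed. Integral representations such as Eq (9) are standard in the study of contraction coefficients [10]. Equations (10) & (21) are classical Chebyshev constructions [11]. Dependence confined to a rare part of the source is known to separate KL contraction from maximal correlation [12]. The pairing of polynomial approximation with moment matching, including the use of size-biased measures, is familiar from entropy estimation [13–15], and Secs 3.1 & 4 follow that approach. Ref [16] approximates information measures using a different family of moments, those of the variables themselves.

The main additional step is Eq (17). It approximates entropy multiplicatively on a simplex of arbitrary dimension, including near the points where the entropy vanishes. This is what makes Theorem 1 uniform in the deterministic limit.

## 7 Discussion & Outlook

The theory of Ref [2] locates the onset at first order by adding one representation symbol. Our results measure the value of that symbol. In the worst case, a theory without it needs $\Theta(\sqrt k)$ orders to come within a factor of two. Below that order, progress on the irrelevant fraction is slow: halving the uncertainty factor in $\gamma$ requires squaring the order.

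These conclusions concern the information contained in exact Taylor coefficients. Our resummations still require a global optimization, and particular distributions may be determined at much lower order than the worst case. We have not identified the true size of the error term in Theorem 1, or the leading constant in Theorem 2 as $t\to0$.

Equation (19) compares encoders at every rate. It would be interesting to know how much of that comparison stays sharp at a prescribed positive rate, and whether expansions around informative encoders obey similar laws at later IB transitions.

## Appendix A: Power series of the loss

To derive Eq (5), write $q(z|x)=q_0(z)(1+f_z(x))$ with $\sum_zq_0(z)f_z=0$. The term $I(Z;X)$ depends on the joint distribution only through $p$. The other term is

$$I(Z;Y)=\sum_zq_0(z)\Big[\mathbb E\,\phi\big(1+\langle f_z\rangle_{\pi_Y}\big)-\phi\big(1+\langle f_z\rangle_p\big)\Big].$$

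For $|u|<1$ we have $\phi(1+u)=\sum_{d\ge2}(-u)^d/(d(d-1))$. At degree $d\ge2$, the only part of the loss not fixed by $p$ is therefore a nonzero multiple of

$$\sum_zq_0(z)\,\mathbb E\langle f_z\rangle_{\pi_Y}^d .$$

Hence Eq (5) implies equivalence.

Conversely, take $q_0=(1/3,2/3)$ and $(f_1,f_2)=(2f,-f)$. The sum becomes $\frac13(2^d+2(-1)^d)\,\mathbb E\langle f\rangle_{\pi_Y}^d$, and its prefactor is nonzero for $d\ge2$. Equivalent distributions thus agree on $\mathbb E\langle f\rangle_{\pi_Y}^d$ for all $f$ and $2\le d\le j$. They also agree for $d\le1$, because $\mathbb E\,\pi_Y=p$. Powers of linear forms span the homogeneous polynomials of each degree, which gives Eq (5).

## Appendix B: The capping inequality

We prove Eq (15). Put $\epsilon=\ell^{-1/2}\le1/4$. Call a value $b$ of $g$ on the support of $\pi$ *good* if $h_b\ge(1-\epsilon)h$, and *bad* otherwise.

For good $b$,

$$K(a,b;h_b)\le\frac h{h_b}K(a,b;h)\le(1+2\epsilon)K(a,b;h).$$

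Pairs with good $b$ therefore increase the sum in Eq (14) by at most $2\epsilon\operatorname{Ent}_\pi(g)$.

Suppose there are bad values. Since $h_b$ is nondecreasing in $b$, they are exactly the values up to some largest bad value $b_*$. Define

$$\pi_*=\pi(g\le b_*),\qquad W(b)=\sum_{x:\,g(x)\le b}\pi(x)g(x),\qquad W_*=W(b_*).$$

Then $W(b)\le h_b$ and $W_*\le\min\{h,b_*\}$. The bound $(b-a)^2s/((a+s)(b+s))\le b$ gives

$$K(a,b;h_b)-K(a,b;h)\le\frac b2\int_0^\infty\Big(\frac1{h_b+s}-\frac1{h+s}\Big)ds=\frac b2\ln\frac h{h_b}.$$

In a pair with bad $b$, both values are at most $b_*$, and either symbol may carry the larger one. The total increase $\Delta$ from these pairs thus satisfies

$$\Delta\le\pi_*\sum_{x:\,g(x)\le b_*}\pi(x)g(x)\ln\frac h{W(g(x))}\le\pi_*\int_0^{W_*}\ln\frac hu\,du=\pi_*W_*\ln\frac{eh}{W_*}.$$

The middle step compares a right-endpoint Riemann sum of a decreasing function with its integral. The function $u\ln(eh/u)$ increases on $(0,h]$, so in particular $\Delta\le h$.

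We now compare $\Delta$ with $\operatorname{Ent}_\pi(g)=h\langle\phi(g/h)\rangle_\pi$ in two cases.

*Case $b_*\le h/\sqrt B$.* Here $\Delta\le\pi_*h(1+\ell/2)e^{-\ell/2}$. The event $g\le b_*$ alone gives $\operatorname{Ent}_\pi(g)\ge\pi_*h\,\phi(e^{-\ell/2})\ge\pi_*h/2$. Since $\ell\ge16$,

$$\Delta\le(2+\ell)e^{-\ell/2}\operatorname{Ent}_\pi(g)\le\epsilon\operatorname{Ent}_\pi(g).$$

*Case $b_*>h/\sqrt B$.* Because $b_*$ is bad, $\langle g\,\mathbf 1_{g>Bb_*}\rangle_\pi\ge h-h_{b_*}>\epsilon h$. On the event $g>Bb_*$ we have $g/h>\sqrt B$, and so $h\phi(g/h)\ge g(\ell/2-1)\ge g\ell/3$. Hence

$$\operatorname{Ent}_\pi(g)\ge\frac{\epsilon h\ell}3=\frac h{3\epsilon},\qquad\text{and}\qquad \Delta\le h\le3\epsilon\operatorname{Ent}_\pi(g).$$

In either case, the good and bad pairs together add at most $5\epsilon\operatorname{Ent}_\pi(g)$. This is Eq (15).

## Appendix C: Onset of the rare-symbol distributions

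We prove Eq (20) and its equality case. Taking $g=k\mathbf 1_{x_*}$ in Eq (3) gives the lower bound.

For the upper bound, let $r=gp$ be any input distribution. Write $r(x_*)=1/k+\sigma(1-1/k)$, where $-1/(k-1)\le\sigma\le1$. A direct calculation gives $\langle g\rangle_{\pi_y}=1+\sigma(y-1)$. If $\sigma=0$, the numerator in Eq (3) vanishes. Otherwise define

$$U(y)=\sigma^2\,\frac{\psi(1+\sigma(y-1))}{\psi(y)},\qquad\text{so that}\qquad \phi(1+\sigma(y-1))=\phi(y)\,U(y).$$

We first show that $U$ is nondecreasing on $[0,k]$. For $\sigma<0$ this holds because $\psi$ is decreasing. For $0<\sigma\le1$ and $y\ne0,1$,

$$\frac{d\ln U}{dy}=\frac{E(1+\sigma(y-1))-E(y)}{y-1},\qquad E(h)\equiv\frac{(h-1)\ln h}{\phi(h)}=\frac{\int_0^1h^u\,du}{\int_0^1u\,h^u\,du}.$$

The reciprocal $1/E(h)$ is the mean of the density proportional to $h^u$ on $[0,1]$, so $E$ is decreasing. Since $1+\sigma(y-1)$ lies between $1$ and $y$, the derivative is nonnegative. Continuity handles the excluded points.

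Let $\lambda_0=(1-1/k)/\ln k$, which is at most $1/(2\ln2)<3/4$. Merging all symbols other than $x_*$ cannot increase KL divergence, so

$$\operatorname{Ent}_p(g)\ge\Big(1-\frac1k\Big)U(0)+\frac{\phi(k)}kU(k)=\big[\lambda_0U(0)+(1-\lambda_0)U(k)\big]\ln k.\tag{29}$$

If $D(\mu)=0$, then $\mu=\delta_1$ and $\eta=0$. Otherwise put $\lambda_1=\mu(\{0\})/D(\mu)\in[0,1]$. Monotonicity of $U$ gives

$$\mathbb E\,\phi(\langle g\rangle_{\pi_Y})=\int\phi\,U\,d\mu\le\big[\lambda_1U(0)+(1-\lambda_1)U(k)\big]D(\mu).\tag{30}$$

The right side of Eq (30) is at most $U(k)D(\mu)$, and that of Eq (29) is at least $U(k)(\ln k-1+1/k)$. This proves the upper bound in Eq (20). If $\lambda_1\ge3/4>\lambda_0$, the bracket in Eq (30) is no larger than the bracket in Eq (29), and therefore $\eta(P_\mu)=D(\mu)/\ln k$.
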